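# An Asymptotically Optimal Online Procurement Mechanism for Large Fleets of Forward-Looking Storage Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid that buys stored energy round after round faces sellers who can hold their charge for a better price. We give one posted-price mechanism that needs no knowledge of the devices or of their owners' forecasts. In large markets, every Bayes–Nash equilibrium of it approaches the best competitive ratio attainable by a centralized online algorithm that sees true costs. Costs may be nonconvex and coupled across time in any way. We assume unit costs of at least 1, backup supply at price $\theta$, and risk-neutral sellers who trade at most one unit per round and do not observe each other's trades. Optimality is in the worst case over plug-in times and horizons. For discharge-only devices the ratio is within $2\epsilon$ of optimal, against a benchmark that covers demand $d$ plus a reserve $O(\sqrt{dL}+L)$, where $L=\ln(\theta/\epsilon)$. With charging and $M$ sellers, the loss is an additive $O(\theta\sqrt M)$ per round. We also identify the optimal ratio: it is that of a trading problem with a single seller. Against a benchmark with $1/\beta$ of each battery's capacity, it tends to $1+(\theta-1)e^{-\beta}$ for discharge-only batteries as bids become small, and is $\Theta(1+\theta/\beta)$ for rechargeable ones. In contrast, for any fixed $\beta$, no mechanism that is truthful across rounds has a ratio below $\theta$ for discharge-only batteries.

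## I. INTRODUCTION

Electric vehicles and household batteries can cover a grid's shortfall more cheaply than backup generators. Their charge is limited, however, so energy bought now is unavailable later. The grid must ration it without knowing future demand, future costs, or which devices will be plugged in.

Zhou, Li and Wu [1] posed this as an online procurement auction, with the aim of obtaining near-optimal social cost from selfish owners. Their framework inflates a battery's bids as its charge falls and solves a covering problem in each round. Two features of their analysis leave the aim open. Truthfulness is defined by a seller's utility in a single round, although an owner cares about the whole day. Also, bids are assumed to fit the charge left by the auction's own earlier decisions, so the offline optimum cannot use an opportunity that the auction has already spent.

We fix the instance in advance and let sellers maximize total profit, using whatever they know about the future. We ask how much competitive ratio this strategic behavior costs. **In a large market it costs nothing, provided that the grid does not insist on truthful bidding.** In the model of Sec. III we prove the following.

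1. *The optimal ratio of every device model.* Each model has a number $\alpha^*$, defined by one seller trading against exogenous prices. When plug-in times and horizons are unrestricted, no online algorithm beats $\alpha^*$, even with obedient sellers (Theorem 3).

2. *One mechanism attains it in every equilibrium.* The mechanism uses $O(M)$ arithmetic operations per round and is given no costs, capacities or prior. Its ratio is $\alpha^*$ up to the losses stated in the abstract, and the lower bound survives the same allowances (Theorem 6).

3. *Values for batteries.* Suppose the benchmark may use only $1/\beta$ of each capacity. A constant ratio then needs $\beta=\Theta(\log\theta)$ for discharge-only batteries and $\beta=\Theta(\theta)$ for rechargeable ones (Theorems 7 and 8).

4. *Truthfulness is the obstacle.* For discharge-only batteries with $\beta=2+2\ln(\theta/\epsilon)$, our ratio against the benchmark with reserve is at most $1+3\epsilon$. Against the same benchmark, every mechanism that is truthful across rounds has ratio at least $\theta$, which is the ratio of never using storage (Theorem 9).

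The mechanism draws one random order of the sellers and keeps it throughout. In each round it walks down the order and adjusts the price according to how much it has bought. It carries no prices from one round to the next. A seller's prices therefore depend only on its predecessors, whom it can never influence, so it can neither manipulate its future prices nor be punished by rivals. The grid learns prices across sellers, and each seller rations its own charge across time.

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV presents the online framework, assuming a one-round pricing rule, together with the lower bound. Sec. V constructs the pricing rules. Sec. VI treats batteries, and Sec. VII concludes.

## II. RELATED WORK

The framework of [1] follows Shi *et al.* [2] and the online primal-dual method [3]. Truthfulness for agents who stay across rounds is known to be restrictive. Devanur *et al.* [4] exclude any finite ratio for deterministic truthful auctions with unit-demand buyers and online supply. Feldman *et al.* [5] give upper and lower bounds for online matching with forward-looking buyers who each have a single value. Aleksandrov and Walsh [6] show that strategyproofness forces memoryless behavior in online fair division. Theorem 9 uses a related phenomenon, with money and randomization.

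Positive results for long-lived agents rest on other assumptions. The dynamic pivot mechanism [7] uses the stochastic process of types. Dai *et al.* [8] construct a good equilibrium when values are independent and identically distributed over time and agents discount the future. Equilibria of ordinary sequential auctions can be arbitrarily inefficient [9].

Closest in spirit, Fikioris and Tardos [10] turn bidders' individual competitive ratios into a welfare guarantee for budgeted first-price auctions. Their hypothesis holds rivals' bids fixed under a deviation, so it is not an equilibrium condition of the sequential game. Efficiency in large one-shot games is studied in [11], and strategic storage under a given price curve in [12], [13]. We know of no earlier prior-free mechanism whose equilibria all attain the optimal online ratio for general intertemporal costs.

Several of our tools are borrowed. Learning prices along a random order comes from online linear and convex programming [14], [15], and our additive update is that of Zinkevich [16]. Splitting cost into payments and utilities is standard in price-of-anarchy proofs [17]. Alaei [18] reduces Bayesian auctions to single-agent problems. That single-agent inequalities *suffice* for competitiveness is familiar from primal-dual analysis; Theorem 3 shows that they are necessary. The exponential threshold in Theorem 7 and its hard distribution adapt one-way trading [19], and the factor $e^{-\beta}$ has a counterpart in online $b$-matching [20]. The quadratic potential in Theorem 8 follows Lyapunov control of storage [21].

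## III. SYSTEM MODEL AND PRELIMINARIES

### A. System Model

There are $M$ sellers and $T$ rounds. In round $t$ the grid learns its demand $d_t$. Any shortfall is met by backup supply at unit price $\theta>1$, and any surplus is discarded. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

A *device model* specifies the following.

- A set of *local states*. Each state $\sigma$ has a finite set $Q(\sigma)\subset[-1,1]$ of mutually exclusive quantities, including 0. Negative quantities represent charging.
- A set of *types*, each a finite sequence $\tau=(\sigma_1,\dots,\sigma_\ell)$ of states. A *schedule* for $\tau$ is a vector $x\in\prod_jQ(\sigma_j)$.
- A true cost $c(\tau,x)$ and a benchmark cost $b(\tau,x)$. Both lie in $[\sum_j|x_j|,\infty]$ and vanish at $x=0$.

Infinite costs express constraints such as capacity. Taking $b=c$ gives the usual competitive ratio, and other choices give resource augmentation. The *discharge-only* case has $Q(\sigma)\subset[0,1]$ and $d_t\ge0$.

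An *instance* gives the demands and, for each seller $m$, a type $\tau_m$ and an arbitrary set of $|\tau_m|$ rounds in which $m$ is plugged in. In the $j$th of these rounds, $m$ learns its $j$th state and trades its $j$th quantity. In other rounds it trades 0. Write $x_m^{(t)}$ for its quantity in round $t$. The social cost is

$$\mathrm{SC}_d(x)=\sum_m c(\tau_m,x_m)+\theta\sum_t\Big(d_t-\sum_m x_m^{(t)}\Big)^+. \tag{1}$$

Let $\mathrm{OPT}(d)$ be the minimum of (1) with $b$ in place of $c$. It is nondecreasing in $d$ and at least $\sum_td_t$.

An *online algorithm* dictates the quantities in each round after seeing all demands, plug-ins and states so far. It may be randomized and computationally unbounded.

### B. Forward-Looking Sellers

**Definition 1.** (Environment) An environment is a finitely supported distribution over *scenarios*, with $M$ and $T$ fixed. A scenario consists of an instance and one signal for each seller in each round. The signal reveals whether the seller is plugged in and its current state. It may reveal anything else about the scenario, including the future.

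Sellers know the environment. The grid knows only $M$, $\theta$ and the current demand. A seller observes its signals, the grid's messages to it, and its own actions. Its utility is its total payment minus $c(\tau_m,x_m)$.

**Definition 2.** (Equilibrium) An equilibrium is a profile of strategies, possibly using private coins, in which no seller can raise its expected utility by changing its whole strategy.

We use the following consequences of Hoeffding's comparison between sampling with and without replacement.

**Theorem 1.** [22] Let $Z$ be the sum of $h$ entries sampled uniformly without replacement from a fixed list, and let $\mu=\mathbb EZ$. If the entries lie in $[0,1]$, then $\Pr[Z<\mu-\sqrt{2\mu L}]\le e^{-L}$ for all $L>0$. If they lie in $[-1,1]$, then $\operatorname{Var}Z\le h$.

## IV. THE ONLINE PROCUREMENT FRAMEWORK

### A. The Single-Seller Trading Problem

A *trading problem* $\mathcal P$ is a finitely supported distribution of triples $(\tau,p,y)$. Here $\tau$ is a type, $p\in[0,\theta]^{|\tau|}$ is a price sequence, and $y$ is a schedule with $b(\tau,y)<\infty$. A *trading rule* chooses $x_j\in Q(\sigma_j)$ as a function of $(\sigma_1,p_1,\dots,\sigma_j,p_j)$. Let $V(\mathcal P)$ be the maximum of $\mathbb E[p\cdot x-c(\tau,x)]$ over trading rules.

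**Definition 3.** (Trading ratio) The trading ratio $\alpha^*$ of a device model is the least $\alpha\ge1$ such that

$$V(\mathcal P)\ \ge\ \mathbb E\,[\,p\cdot y-\alpha\, b(\tau,y)\,]\quad\text{for all }\mathcal P. \tag{2}$$

The rule that never trades shows that $\alpha^*\le\theta$.

### B. The One-Round Pricing Problem

A *pricing rule* $\mathcal A_{one}$ visits positions $k=1,\dots,M$. At position $k$ it names a price $p_k\in[0,\theta]$, determined by the demand $d$ and the earlier quantities $x_1,\dots,x_{k-1}$. It then receives $x_k$.

**Definition 4.** (Bounded rule) Let $D$ and $\Delta$ be functions of $d$. A rule is $(D,\Delta)$-*bounded* if the following holds. Let $\pi$ be a uniformly random permutation of $[M]$, let each $x_k$ be any function of $\pi(1),\dots,\pi(k)$, and let $y$ be any fixed vector. Then

$$\mathbb E\Big[\sum_kp_kx_k+\theta\Big(d-\sum_kx_k\Big)^+\Big]\le\mathbb E\sum_kp_ky_{\pi(k)}+\theta\Big(D-\sum_my_m\Big)^++\Delta. \tag{3}$$

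The entries of $x$ and $y$ range over $[-1,1]$, or over $[0,1]$ in the discharge-only case.

Thus the grid spends little more than it would spend buying $y$ at the prices it actually posted and topping up to $D$ with backup.

### C. The Online Mechanism

**Algorithm 1: The Online Mechanism $\mathcal A_{online}$**

1. Draw a uniformly random permutation $\pi$ once. Tell each seller only its own rank.
2. In each round $t$, start $\mathcal A_{one}$ afresh with demand $d_t$.
3. For $k=1,\dots,M$, privately offer $p_k$ to seller $\pi(k)$. Accept the quantity $x_k$ that it chooses, and pay it $p_kx_k$.
4. Cover the round's remaining demand with backup supply.

**Theorem 2.** Suppose that $\mathcal A_{one}$ is $(D,\Delta)$-bounded, and put $D_t=D(d_t)$ and $\Delta_t=\Delta(d_t)$. In every environment, $\mathcal A_{online}$ has a pure equilibrium, and every equilibrium satisfies

$$\mathbb E\,\mathrm{SC}_d(x)\le\alpha^*\,\mathbb E\,\mathrm{OPT}(D)+\mathbb E\sum_t\Delta_t. \tag{4}$$

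Moreover, let $y$ be any dispatch policy in which each $y_m^{(t)}$ is determined by $m$'s signals up to round $t$. Then every equilibrium satisfies

$$\mathbb E\,\mathrm{SC}_d(x)\le\mathbb E\,\mathrm{SC}_D(y)+\mathbb E\sum_t\Delta_t. \tag{5}$$

*Proof:* We use three claims. Let $p^m$ be the sequence of prices offered to $m$ in the rounds in which it is plugged in.

*Claim 1:* Fix the scenario and the sellers' coins. The prices at rank $k$, in all rounds, are determined by $\pi(1),\dots,\pi(k-1)$ and the strategies of those sellers. The quantities at rank $k$ are determined by these together with $\pi(k)$ and its strategy.

*Proof of Claim 1:* We use induction on $k$. Each price at rank $k$ is a function of that round's demand and the quantities at earlier ranks. Seller $\pi(k)$ observes only its rank, its signals, these prices and its own actions. □

In particular, changing $m$'s strategy does not change $p^m$.

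*Claim 2:* A pure equilibrium exists.

*Proof of Claim 2:* A strategy consists of one plan for each possible rank. By Claim 1, a seller's expected utility at rank $k$ depends only on its own plan for rank $k$ and on the others' plans for smaller ranks. Given those plans, it faces a finite decision problem. Choose optimal plans for all sellers at rank 1, then at rank 2, and so on. □

*Claim 3:* Let $\mathrm{Pay}$ be the grid's total spending, including backup. For any strategies, and any schedules $y$ that depend only on the scenario,

$$\mathbb E\,\mathrm{Pay}\le\mathbb E\Big[\sum_mp^m\cdot y_m+\theta\sum_t\Big(D_t-\sum_my_m^{(t)}\Big)^++\sum_t\Delta_t\Big].$$

*Proof of Claim 3:* Condition on the scenario and the sellers' coins, but not on the history of play. Then $\pi$ is uniform and $y$ is fixed. By Claim 1, every quantity at rank $k$ is a function of $\pi(1),\dots,\pi(k)$. Hence (3) applies to each round separately. Sum over the rounds and average. □

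Now fix an equilibrium, and let $y$ attain $\mathrm{OPT}(D)$ in each scenario. There are finitely many scenarios, orders and action profiles, so the law $\mathcal P_m$ of $(\tau_m,p^m,y_m)$ is a trading problem. Seller $m$ can deviate to an optimal trading rule for $\mathcal P_m$, and by Claim 1 this leaves the law unchanged. Its equilibrium utility $u_m$ therefore satisfies

$$\mathbb E\,u_m\ge V(\mathcal P_m)\ge\mathbb E\,[\,p^m\cdot y_m-\alpha^*b(\tau_m,y_m)\,]. \tag{6}$$

We have $\mathrm{SC}_d(x)=\mathrm{Pay}-\sum_mu_m$. Subtracting (6) for all $m$ from Claim 3 cancels the prices, and $\alpha^*\ge1$ gives (4).

For (5), seller $m$ can deviate to $y_m$ itself, so $\mathbb Eu_m\ge\mathbb E[p^m\cdot y_m-c(\tau_m,y_m)]$. The same subtraction applies. □

### D. A Matching Lower Bound

**Theorem 3.** Fix a device model and $1\le\alpha<\alpha^*$. There are $T$ and $\delta>0$ with the following property. For every constant $A\ge0$ and every sufficiently large even $M$, there is an environment with $T$ rounds in which every online algorithm has

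$$\mathbb E\,\mathrm{SC}_d(x)\ge\alpha\,\mathbb E\,\mathrm{OPT}(d+A\sqrt M)+\delta M.$$

Here $A\sqrt M$ is added to each demand. The demands are deterministic and satisfy $|d_t|\le M$. In the discharge-only case they are all at least $\sqrt{M/2}$. The same inequality holds for every mechanism under every strategy profile.

*Proof:* By Definition 3 there is a trading problem $\mathcal P$ with

$$G:=\mathbb E[p\cdot y]-V(\mathcal P)-\alpha\,\mathbb E\,b(\tau,y)>0.$$

We turn its price histories into rounds. Create one round $v$ for each nonempty prefix of a price sequence in the support of $\mathcal P$, and order the rounds by nondecreasing length. Let $\lambda_v$ be the last entry of $v$.

Let $N=M/2$. Sellers $1,\dots,N$ are assigned independent draws $(\tau_m,p^m,y_m)$ from $\mathcal P$. Seller $m$ is plugged in exactly at the prefixes of $p^m$. The other $N$ sellers are never plugged in. Signals reveal only a seller's current plug-in status and state. Set

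$$q_v=\mathbb E\,y_1^{(v)},\qquad d_v=Nq_v+\sqrt N.$$

These demands satisfy the stated bounds.

*Claim 1:* Every online algorithm has $\mathbb E\,\mathrm{SC}_d(x)\ge N(\mathbb E[p\cdot y]-V(\mathcal P))$.

*Proof of Claim 1:* Fix $m\le N$, and condition on the other sellers' draws and the algorithm's coins. Consider the $j$th round in which $m$ is plugged in. Every earlier round is a prefix of length at most $j$. So everything revealed about $m$ is determined by its first $j$ states and first $j$ prices. The algorithm's treatment of $m$ is thus a trading rule. By independence,

$$\mathbb E[p^m\cdot x_m-c(\tau_m,x_m)]\le V(\mathcal P).$$

Since $\theta z^+\ge\lambda_vz$ for every real $z$,

$$\mathrm{SC}_d(x)\ge\sum_v\lambda_vd_v-\sum_{m\le N}\big(p^m\cdot x_m-c(\tau_m,x_m)\big).$$

Finally, $\sum_v\lambda_vd_v\ge N\sum_v\lambda_vq_v=N\,\mathbb E[p\cdot y]$. □

*Claim 2:* $\mathbb E\,\mathrm{OPT}(d+A\sqrt M)\le N\,\mathbb E\,b(\tau,y)+\theta T(2\sqrt N+A\sqrt M)$.

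*Proof of Claim 2:* Use the schedules $y_m$. Their total in round $v$ has mean $Nq_v$ and variance at most $N$. The expected shortfall in that round is therefore at most $2\sqrt N+A\sqrt M$. □

The two claims give a gap of $GM/2-O(\sqrt M)$, so $\delta=G/4$ suffices. With these signals, any mechanism together with any strategies is a randomized online algorithm. This proves the last assertion. □

## V. THE ONE-ROUND PRICING RULES

### A. A Multiplicative Rule for Discharge-Only Devices

Fix $\epsilon\in(0,1/3]$ and put

$$L=\ln(\theta/\epsilon),\qquad D=d+6\sqrt{dL}+36L. \tag{7}$$

Algorithm 2 raises the price when a seller supplies less than a target $r_k$, and lowers it when the seller supplies more. The targets fall near the end of the order, where the remaining sellers form a less reliable sample.

**Algorithm 2: The Multiplicative Pricing Rule**

1. If $D\ge M$, offer $\theta$ at every position and stop.
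2. Set $\eta=\sqrt{L/D}$ and $p_1=\epsilon$.
3. For $k=1,\dots,M$, offer $p_k$, receive $x_k$, and set

$$r_k=\Big(\frac DM-\sqrt{\frac{2DL}{M(M-k+1)}}\Big)^+,$$

$$\tilde p_{k+1}=p_k\big(1+\eta(r_k-x_k)\big),\qquad p_{k+1}=\min\{\theta,\tilde p_{k+1}\}.$$

**Theorem 4.** In the discharge-only case, Algorithm 2 is $(D,2\epsilon D)$-bounded.

*Proof:* If $D\ge M$, the left side of (3) is at most $\theta D$ and the right side is at least $\theta D$. So assume $D<M$. Then $r_k\in[0,1]$ and $\eta\le1/6$, and all prices lie in $(0,\theta]$. Define

$$w_k=\frac{\tilde p_{k+1}-p_{k+1}}{\eta\theta}\ge0,\quad W=\sum_kw_k,\quad X=\sum_kx_k,\quad R=\sum_kr_k.$$

Since $\sum_{h\le M}h^{-1/2}\le2\sqrt M$, we have $D-2\sqrt{2DL}\le R\le D$.

*Claim 1:* $(d-X)^+\le W$.

*Proof of Claim 1:* We have $\tilde p_{k+1}=p_{k+1}(1+\eta w_k)$, because $w_k>0$ implies $p_{k+1}=\theta$. Use $z-z^2\le\ln(1+z)$ for $|z|\le1/2$, together with $\ln(1+z)\le z$ and $(r_k-x_k)^2\le r_k+x_k$. This gives

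$$\ln p_{k+1}-\ln p_k\ge\eta(r_k-x_k)-\eta^2(r_k+x_k)-\eta w_k.$$

The left sides sum to at most $L$. Hence $(1+\eta)(X+W)\ge(1-\eta)R-L/\eta$, and

$$X+W\ge R-2\eta D-L/\eta\ge D-(2\sqrt2+3)\sqrt{DL}\ge D-6\sqrt{DL}.$$

By (7), $\sqrt D\le\sqrt d+6\sqrt L$, so the last expression is at least $d$. □

*Claim 2:* $\sum_kp_kx_k+\theta W\le\sum_kp_kr_k+\epsilon D$.

*Proof of Claim 2:* The update gives the identity

$$p_kx_k+\theta w_k=p_kr_k+(p_k-p_{k+1})/\eta.$$

Sum over $k$, and note that $p_1/\eta=\epsilon\sqrt{D/L}\le\epsilon D$. □

*Claim 3:* $\mathbb E\sum_kp_kr_k\le\mathbb E\sum_kp_ky_{\pi(k)}+\theta(D-\sum_my_m)^++\epsilon D$.

*Proof of Claim 3:* Since $D<M$, there is a vector $z\in[0,1]^M$ with $\sum_mz_m=D$ and either $z\ge y$ or $z\le y$. In both cases,

$$\sum_kp_kz_{\pi(k)}\le\sum_kp_ky_{\pi(k)}+\theta\Big(D-\sum_my_m\Big)^+.$$

Fix $k$, and put $h=M-k+1$ and $Z=\sum_{j\ge k}z_{\pi(j)}$. Both $p_k$ and $Z$ are determined by $\pi(1),\dots,\pi(k-1)$. Hence $\mathbb E[p_kz_{\pi(k)}]=\mathbb E[p_kZ/h]$.

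By Theorem 1 with $\mu=Dh/M$, we have $Z/h\ge r_k$ except with probability at most $\epsilon/\theta$. Therefore $\mathbb E[p_kr_k]\le\mathbb E[p_kz_{\pi(k)}]+\epsilon r_k$. Sum over $k$ and use $R\le D$. □

Chaining the three claims gives (3). □

### B. An Additive Rule for Devices That Also Charge

**Algorithm 3: The Additive Pricing Rule**

1. Set $\eta=\theta/(2\sqrt M)$ and $p_1=0$.
2. For $k=1,\dots,M$, offer $p_k$ and receive $x_k$. Let $p_{k+1}$ be the point of $[0,\theta]$ nearest to $p_k+\eta(d/M-x_k)$.

**Theorem 5.** For $|d|\le M$, Algorithm 3 is $(d,4\theta\sqrt M)$-bounded.

*Proof:* Let $f_k=d/M-x_k\in[-2,2]$. For each $\lambda\in[0,\theta]$,

$$(p_{k+1}-\lambda)^2\le(p_k-\lambda)^2-2\eta(\lambda-p_k)f_k+4\eta^2.$$

Summing gives $\sum_k(\lambda-p_k)f_k\le\theta^2/(2\eta)+2\eta M=2\theta\sqrt M$. Take $\lambda=\theta$ if $d>\sum_kx_k$, and $\lambda=0$ otherwise. With $Y=\sum_my_m$, we obtain

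$$\sum_kp_kx_k+\theta\Big(d-\sum_kx_k\Big)^+\le\frac dM\sum_kp_k+2\theta\sqrt M\le\frac YM\sum_kp_k+\theta(d-Y)^++2\theta\sqrt M.$$

Let $\bar y_k$ be the average of $y_{\pi(j)}$ over the $h=M-k+1$ positions $j\ge k$. As before, $\mathbb E[p_ky_{\pi(k)}]=\mathbb E[p_k\bar y_k]$. Theorem 1 gives $\mathbb E|\bar y_k-Y/M|\le h^{-1/2}$. Hence

$$\frac YM\,\mathbb E\sum_kp_k\le\mathbb E\sum_kp_ky_{\pi(k)}+2\theta\sqrt M,$$

and (3) follows. □

### C. Optimality of the Online Mechanism

**Theorem 6.** Fix any device model and environment, and any equilibrium of $\mathcal A_{online}$.

(a) In the discharge-only case, with Algorithm 2 and $D_t$ given by (7),

$$\mathbb E\,\mathrm{SC}_d(x)\le(\alpha^*+2\epsilon)\,\mathbb E\,\mathrm{OPT}(D).$$

(b) If all $|d_t|\le M$, then with Algorithm 3,

$$\mathbb E\,\mathrm{SC}_d(x)\le\alpha^*\,\mathbb E\,\mathrm{OPT}(d)+4\theta T\sqrt M.$$

(c) No online algorithm or mechanism satisfies either bound in all environments of the model with the leading factor replaced by some $\alpha\in[1,\alpha^*)$.

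*Proof:* Parts (a) and (b) follow from Theorems 2, 4 and 5, using $\mathrm{OPT}(D)\ge\sum_tD_t$. Part (c) follows from Theorem 3. There $T$ is fixed, so both $D_t-d_t$ and $4\theta T\sqrt M$ are $O(\sqrt M)$. □

The reserve in (a) becomes negligible as the market grows. If every $d_t\ge d_0>0$, buying the reserve as backup gives

$$\mathrm{OPT}(D)\le\Big(1+6\theta\sqrt{L/d_0}+36\theta L/d_0\Big)\mathrm{OPT}(d).$$

Thus $\alpha^*$ is exactly the limit, as $d_0\to\infty$, of the best ratio against $\mathrm{OPT}(d)$, whether sellers are obedient or strategic.

The mechanism also benefits from sellers' information. In the discharge-only case, (5) gives $\mathbb E\,\mathrm{SC}_d(x)\le(1+2\epsilon)\,\mathbb E\,\mathrm{SC}_D(y)$. If sellers observe the whole instance so far, $y$ can be the best online policy for demands $D$ under the prior, which the grid does not know. If they foresee the instance, $y$ can be the offline optimum for $D$ under true costs.

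## VI. APPLICATION TO BATTERY FLEETS

### A. Discharge-Only Batteries

This device model uses the XOR bids and capacities of [1]. A type has a fixed capacity $C$, shown in every state. Each state lists bids $(e,c)$ with quantity $e\le C/\gamma$ and cost $c\ge e$. Here $\gamma\ge1$ is a parameter, and $\gamma=1$ imposes no real restriction.

The true cost of a schedule is the sum of its bid costs if its total quantity is at most $C$, and is infinite otherwise. The benchmark cost is defined in the same way with capacity $C/\beta$, where $\beta\ge1$.

**Theorem 7.** With $g=\min\{1,\beta/\gamma\}$, discharge-only batteries satisfy

$$1+(\theta-1)e^{-\beta}\ \le\ \alpha^*\ \le\ 1+(\theta-1)e^{-(\beta-2g)/(1+g)}.$$

The bounds meet as $\gamma\to\infty$. For every $\gamma$, the choice $\beta=2+2\ln(\theta/\epsilon)$ gives $\alpha^*\le1+\epsilon$.

*Proof of the upper bound:* Divide quantities and costs by $C/\beta$, so that the true and benchmark capacities are $\beta$ and 1. Ignore bids larger than 1, which the benchmark cannot use. The remaining bids have size at most $g$. Set

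$$\nu=\frac1{1+g},\qquad a=(\theta-1)e^{-\nu(\beta-2g)},\qquad\phi(s)=a\,e^{\nu(s-g)}.$$

Having sold $s$ so far, the rule takes the bid, possibly the null bid, that maximizes the score $p_je-c-\int_s^{s+e}\phi$. Since $\phi(\beta-g)=\theta-1$, every nonnull bid has negative score once $s\ge\beta-g$. The rule therefore respects the capacity.

Let $S$ be the total amount sold, and let $y$ be a schedule with $b(\tau,y)<\infty$. Compare each choice with $y_j$. Using $\sum_jy_j\le\min\{1,b(\tau,y)\}$ and $\phi(S+g)=a+a(e^{\nu S}-1)$, the scores sum to at least

$$p\cdot y-b(\tau,y)-\phi(S+g)\sum_jy_j\ \ge\ p\cdot y-(1+a)\,b(\tau,y)-a(e^{\nu S}-1).$$

The profit equals the sum of the scores plus

$$\int_0^S\phi=(1+g)e^{-g/(1+g)}\,a(e^{\nu S}-1)\ \ge\ a(e^{\nu S}-1).$$

Hence (2) holds with $\alpha=1+a$. □

*Proof of the lower bound:* We may assume $\alpha^*<\theta$. Take any $a\in(0,\theta-1)$ with $1+a\ge\alpha^*$. For an integer $n\ge1$, define $q$ by $aq^n=\theta-1$.

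Let $C=\beta$. In phase $i=0,\dots,n$ the price is $1+aq^i$. The phase has $\lceil\gamma\rceil$ steps, each with one bid whose quantity and cost are both $1/\lceil\gamma\rceil$. The sequence ends after a random phase $I$, where $\Pr[I\ge i]=q^{-i}$.

A trading rule cannot foresee the end. It therefore plans a fixed amount for each phase, with total at most $\beta$. Each planned unit earns $aq^i\cdot q^{-i}=a$ in expectation, so $V\le a\beta$.

Let $y$ sell one unit in phase $I$. Then

$$\mathbb E[p\cdot y-(1+a)b(\tau,y)]=a(\mathbb Eq^I-1)=an(1-1/q).$$

By (2), $\beta\ge n(1-1/q)$. Letting $n\to\infty$ gives $\beta\ge\ln((\theta-1)/a)$, that is, $a\ge(\theta-1)e^{-\beta}$. □

### B. Rechargeable Batteries

Now allow signed bids $(e,c)$ with $c\ge|e|$, and drop the parameter $\gamma$. A battery starts full. Every prefix sum of its schedule must lie in $[0,C]$, or in $[0,C/\beta]$ for the benchmark.

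**Theorem 8.** Rechargeable batteries satisfy

$$\max\Big\{1,\frac{\theta}{20\beta}\Big\}\le\alpha^*\le1+\frac{3\theta}{2\beta}.$$

*Proof of the upper bound:* Normalize as before, and ignore bids with $|e|>1$. Put $\kappa=\theta/\beta$ and $s_j=\sum_{i\le j}x_i$. At step $j$, take the bid, possibly null, that maximizes

$$p_je-c-\kappa\big(|e|+s_{j-1}e+e^2/2\big).$$

Charging has negative score when $s_{j-1}<1$, and discharging has negative score when $s_{j-1}>\beta-1$. Hence $s_j\in[0,\beta]$ throughout.

The profit equals the sum of the scores plus $\kappa\sum_j|x_j|+\kappa s_\ell^2/2$. A feasible benchmark schedule $y$ has $|y_j|\le1$, so the scores sum to at least

$$p\cdot y-(1+3\kappa/2)\,b(\tau,y)-\kappa\sum_js_{j-1}y_j.$$

Since the prefix sums of $y$ lie in $[0,1]$,

$$\sum_js_{j-1}y_j=\sum_ix_i\sum_{j>i}y_j\le\sum_i|x_i|.$$

Thus (2) holds with $\alpha=1+3\kappa/2$. □

*Proof of the lower bound:* Put $\Lambda=4\alpha^*$ and $n=\lfloor\theta/\Lambda\rfloor$. If $n=0$, the bound is immediate. Otherwise take $C=\beta$ and an even number $\ell$ of steps, each with bids $(1,1)$ and $(-1,1)$.

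The first price is uniform on $\{0,\Lambda,\dots,n\Lambda\}$. The price then moves by $\pm\Lambda$ with equal probabilities, staying put if the move would leave this set. Every $p_j$ is then uniform.

For any feasible rule,

$$p\cdot x=p_\ell s_\ell+\sum_{j<\ell}s_j(p_j-p_{j+1}).$$

Given the history, the expected price drop is $\Lambda/2$ at the top price and at most 0 elsewhere. Hence

$$V\le\theta\beta+\frac{\ell\beta\Lambda}{2(n+1)}.$$

Let $y$ sell at step $2i-1$ and recharge at step $2i$ whenever the price falls between them. This happens with probability $n/(2(n+1))$, and contributes $\Lambda-2\alpha^*=\Lambda/2$ to $p\cdot y-\alpha^*b(\tau,y)$. So (2) gives $V\ge\ell\Lambda n/(8(n+1))$.

Letting $\ell\to\infty$ yields $n\le4\beta$. Therefore $\theta/(4\alpha^*)<n+1\le5\beta$. □

The trading rules in Theorems 7 and 8 need no forecasts, and satisfy their profit inequalities on every price sequence. The proof of (4) uses equilibrium only through (6). These upper bounds on the ratio therefore remain valid if each seller either best-responds or simply runs the corresponding rule.

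### C. The Failure of Truthful Auctions

Consider an online mechanism, possibly randomized, in which sellers report their costs each round. It must never exceed a capacity, and it may postpone payments until the end. Call it *truthful across rounds* if, for all fixed reports of the others, a seller maximizes its expected total utility by reporting its true cost sequence. This is necessary for truth-telling to be an equilibrium in every environment, as environments with a single scenario show.

**Theorem 9.** Consider discharge-only batteries with any $\beta,\gamma\ge1$. For all integers $n\ge1$ and $d\ge2$, there is an environment with $M=nd$ sellers and demand $d$ in each round in which every mechanism that is truthful across rounds has, under truthful reports,

$$\frac{\mathbb E\,\mathrm{SC}_d(x)}{\mathbb E\,\mathrm{OPT}(D)}\ \ge\ (1-o(1))\Big(\theta-(\theta-1)\frac\beta n\Big)^+.$$

Here $D$ is given by (7), and $o(1)\to0$ as $d\to\infty$ with $\theta$ and $\epsilon$ fixed. In particular, for fixed $\beta$, no such mechanism has a ratio below $\theta$.

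*Proof:* Let $J=\lceil\gamma\rceil$, $T=nJ$ and $C=\beta J$. Every seller is always plugged in and has one bid per round, with quantity 1 and cost in $[1,\theta]$.

*Claim:* Fix the reports of all sellers but one. Let $x_t(c)$ be that seller's expected supply in round $t$ when it reports $c\in[1,\theta]^T$. Then $x_t(c)\le x_t(\mathbf 1)$ whenever $c_t>1$.

*Proof of Claim:* Let $U(c)$ be its expected utility under truthful reporting. Truthfulness says that

$$U(c')\ge U(c)-x(c)\cdot(c'-c)\quad\text{for all }c,c'. \tag{8}$$

So $U$ is convex and Lipschitz, with subgradient $-x(c)$ at $c$. Raise $c_1,c_2,\dots,c_T$ to $\theta$ in this order, integrating the subgradient along the way. Because $x_t$ depends only on $c_1,\dots,c_t$, we get

$$U(c)=U(\theta,\dots,\theta)+\sum_tF_t(c_t),\qquad F_t(z)=\int_z^\theta x_t(\theta,\dots,\theta,s)\,ds.$$

Apply (8) to vectors that differ only in coordinate $t$. It shows that $-x_t(c)$ is a subgradient of $F_t$ at $c_t$, whatever the other coordinates are. Monotonicity of subgradients gives $(c_t-1)(x_t(c)-x_t(\mathbf 1))\le0$. □

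Divide the rounds into $n$ blocks of length $J$. Each seller is independently assigned one uniformly random block in which it is *cheap*, with cost $1+(\theta-1)/d$. Its cost is $\theta$ elsewhere.

The numbers $x_t(\mathbf 1)$ depend only on the other sellers' reports, and they sum to at most $C$. Each round is cheap for the given seller with probability $1/n$, independently of those reports. By the Claim, its expected cheap supply is at most $C/n$. The total over all sellers is at most $MC/n=dT\beta/n$. All other energy costs $\theta$ per unit, so

$$\mathbb E\,\mathrm{SC}_d(x)\ge dT\big(\theta-(\theta-1)\beta/n\big).$$

The benchmark can accept every cheap bid, since each seller has $J=C/\beta$ of them. The number of cheap sellers in a round has mean $d$ and variance at most $d$. Hence

$$\mathbb E\,\mathrm{OPT}(D)\le T\big(d+\theta+\theta(D-d+\sqrt d)\big)=(1+o(1))\,dT.\qquad\square$$

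## VII. CONCLUSIONS

In a large storage market with arbitrary plug-in times, the best online ratio is determined by a single device trading against exogenous prices. Posting prices along one fixed random order attains this ratio in every equilibrium, up to the losses in Theorem 6. For discharge-only batteries, requiring truthfulness across rounds forfeits the entire worst-case benefit of storage.

Our guarantees are weak when a single seller is comparable in size to a round's demand. They also do not cover coalitions, or owners who control several positions in the order. Whether the optimal online ratio can be attained in every equilibrium in those settings remains open.

## REFERENCES

[1] R. Zhou, Z. Li, and C. Wu, "An online procurement auction for power demand response in storage-assisted smart grids," in *Proc. IEEE INFOCOM*, 2015.

[2] W. Shi, L. Zhang, C. Wu, Z. Li, and F. Lau, "An online auction framework for dynamic resource provisioning in cloud computing," in *Proc. ACM SIGMETRICS*, 2014.

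[3] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Foundations and Trends in Theoretical Computer Science*, vol. 3, 2009.

[4] N. R. Devanur, B. Sivan, and V. Syrgkanis, "Truthful multi-parameter auctions with online supply: An impossible combination," in *Proc. SODA*, 2018.

[5] M. Feldman, F. Fusco, S. Leonardi, S. Mauras, and R. Reiffenhäuser, "Truthful matching with online items and offline agents," arXiv:2211.02004.

[6] M. Aleksandrov and T. Walsh, "Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities," in *Proc. PRICAI*, 2019.

[7] D. Bergemann and J. Välimäki, "The dynamic pivot mechanism," *Econometrica*, vol. 78, 2010.

[8] Y. Dai, N. Golrezaei, and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473.

[9] R. Paes Leme, V. Syrgkanis, and É. Tardos, "Sequential auctions and externalities," in *Proc. SODA*, 2012.

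[10] G. Fikioris and É. Tardos, "Liquid welfare guarantees for no-regret learning in sequential budgeted auctions," in *Proc. ACM EC*, 2023.

[11] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *Proc. STOC*, 2016.

[12] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685.

[13] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660.

[14] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," in *Proc. SODA*, 2015.

[15] A. Gupta and M. Molinaro, "How the experts algorithm can help solve LPs online," *Mathematics of Operations Research*, vol. 41, 2016.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

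[17] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," in *Proc. STOC*, 2013.

[18] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," in *Proc. FOCS*, 2011.

[19] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[20] B. Kalyanasundaram and K. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theoretical Computer Science*, vol. 233, 2000.

[21] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963, Theorems 1 and 4.
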